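\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Concavity of Similarity-Sensitive Entropy for the\\ One-Dimensional Laplace Kernel via Gibbs' Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The similarity-sensitive entropy of a law is the expected negative logarithm of a state's average similarity to the other states. Miller proved that, for the Laplace kernel $e^{-|x-x'|}$ on the real line, it is concave on laws of finite entropy. His proof inverts the kernel on finite grids and passes to a limit. We give a short direct proof from Gibbs' inequality and the second-derivative test, with no matrices and no approximation. For a real variable $X$ of finite entropy, the same argument shows that observing $Y$ lowers this entropy on average by at least the Shannon information $I(X+Z;Y)$, where $Z$ is independent standard Laplace noise. It follows that concavity is strict on laws of finite entropy.
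\end{abstract}

\section{Introduction}

An observation should not, on average, leave us more uncertain than we were before it. For an observation with two outcomes, this requirement says exactly that our measure of uncertainty is concave~\cite{degroot}. Shannon entropy meets the requirement. An entropy that takes account of the similarity between states may or may not, depending on the similarity kernel $K$.

The entropy $H_K$ considered here is the order-one member of the family of Leinster and Cobbold~\cite{leinster_cobbold}, studied beyond finite sets by Leinster and Roff~\cite{leinster_roff}. Gallego et al.~\cite[Conj.~1]{gait} conjectured that it is strictly concave for every positive definite similarity matrix satisfying the multiplicative triangle inequality. Miller~\cite{miller} refuted this conjecture, but proved concavity for the Laplace kernel on the line~\cite[Thm.~4.4]{miller}. That theorem is our subject. We do not revisit his results on representation change or finite approximation.

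Miller's proof, the only one we know, factors the inverse kernel matrix on an ordered grid and determines the signs of its entries and row sums. It then regroups $-H_K$ into convex terms, and reaches general laws by clipping, rounding and taking a limit. A further limiting argument leads from concavity to arbitrary observations.

We start from a different reading of the kernel: up to a factor of two, it is the density of Laplace noise. Suppose we predict an observation $Y$ from a noisy copy of the state $X$. The Bayes predictor has the best expected logarithmic score, so shifting its input by $h$ cannot help. Its score $u(h)$, measured against the prior, therefore has a nonnegative maximum at $h=0$. The decrease in $H_K$ on observing $Y$ turns out to be $u(0)-u''(0)$, and so it is nonnegative too.

This gives the following:
\begin{itemize}
\item \textbf{A direct proof of Laplace concavity.}
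Theorem~\ref{thm:main} recovers Miller's theorem for all finite-entropy laws on $\R$. It handles arbitrary observations at the same time, so it replaces both Appendix~A and Appendix~B of~\cite{miller}.
\item \textbf{A Shannon lower bound and strictness.}
When $X$ is real and has finite entropy, the information gained from $Y$ is at least the Shannon information between $Y$ and the noisy copy of $X$. The gain vanishes only if $X$ and $Y$ are independent.
\end{itemize}

All random variables take values in standard Borel spaces, and logarithms are natural. We assume no densities and no moments. Entropies lie in $[0,\infty]$, and each statement says when it needs them to be finite.

\section{Similarity-Sensitive Entropy on the Line}

From now on, $K(x,x')=e^{-|x-x'|}$ for $x,x'\in\R$. We use the terminology of~\cite{miller}.

\begin{definition}[Typicality and $K$-entropy]
For a probability law $\mu$ on $\R$, put
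\[
  \tau_\mu(t):=\int e^{-|t-x|}\,d\mu(x)\in(0,1],
  \qquad
  H_K(\mu):=\int -\log\tau_\mu\,d\mu .
\]
\end{definition}

\begin{definition}[Conditional entropy and information gain]
Let $X$ be real with law $\mu$, let $Y$ have law $\nu$, and let $\mu_y$ be the conditional law of $X$ given $Y=y$. Put
\[
  H_K(X):=H_K(\mu),\qquad H_K(X\mid Y):=\int H_K(\mu_y)\,d\nu(y).
\]
When both are finite, the \emph{information gain} is $I_K(X;Y):=H_K(X)-H_K(X\mid Y)$.
\end{definition}

Without a subscript, $I$ denotes Shannon mutual information, the expected logarithm of the density of a joint law with respect to the product of its marginals.

Throughout, $Z$ has the standard Laplace density $\frac12e^{-|z|}$ and is independent of $(X,Y)$. Two properties of typicality hold for every law $\mu$. First, if $X\sim\mu$, then $\frac12\tau_\mu$ is the density of $X+Z$. Second, the triangle inequality gives $\tau_\mu(t+h)\le e^{|h|}\tau_\mu(t)$, so $\log\tau_\mu$ is $1$-Lipschitz.

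\section{Concavity and Information Gain}

\subsection{Undoing Laplace noise}

We first recall the classical formula that inverts averaging against Laplace noise.

\begin{lemma}[Laplace deconvolution]
\label{lem:deconvolution}
Let $G:\R\to\R$ be Lipschitz and let $u(h)=\E\,G(h+Z)$. Then $u$ is twice continuously differentiable and $G=u-u''$.
\end{lemma}

\begin{proof}
We have $2u=A+B$, where
\[
  A(h)=e^{-h}\int_{-\infty}^h e^{t}G(t)\,dt,
  \qquad
  B(h)=e^{h}\int_h^{\infty}e^{-t}G(t)\,dt .
\]
Since $A'=G-A$ and $B'=B-G$, we get $2u'=B-A$ and $2u''=A+B-2G=2u-2G$.
\end{proof}

\subsection{The concavity theorem}

\begin{theorem}[Inference and concavity for the Laplace kernel]
\label{thm:main}
Let $X$ be real and let $Y$ be any observation, with $H_K(X)$ and $H_K(X\mid Y)$ finite. Then
\begin{equation}
  I_K(X;Y)\ \ge\ I(X+Z;Y)\ \ge\ 0 .
  \label{eq:main}
\end{equation}
In particular, $H_K$ is concave on the set of laws on $\R$ with finite $K$-entropy.
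\end{theorem}

\begin{proof}
Write $W=X+Z$, $\tau=\tau_\mu$ and $r_y=\tau_{\mu_y}/\tau$. Since $\mu$ is the $\nu$-average of the $\mu_y$, we have $\int r_y(t)\,d\nu(y)=1$ for every $t$. Define
\[
  G(h):=\E\log r_Y(X+h),
  \qquad
  u(h):=\E\,G(h+Z)=\E\log r_Y(W+h).
\]
By hypothesis, $\log r_Y(X)$ is integrable with mean $G(0)=I_K(X;Y)$. Each $\log r_y$ is $2$-Lipschitz, so all these expectations converge absolutely and $G$ is Lipschitz.

Given $Y=y$, the variable $W$ has density $\frac12\tau_{\mu_y}=\frac12\tau r_y$. Its unconditional density is $\frac12\tau$, so $u(0)=I(W;Y)$. Now let $q_y(t)$ be either $r_y(t+h)$ or the constant $1$. In both cases,
\begin{equation}
  \E\,\frac{q_Y(W)}{r_Y(W)}
  =\int \tfrac12\tau(t)\int q_y(t)\,d\nu(y)\,dt=1 .
  \label{eq:ratio}
\end{equation}
Hence $\log s\le s-1$ gives Gibbs' inequality, $\E\log q_Y(W)\le\E\log r_Y(W)$. For the two choices of $q$, it reads
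\[
  u(h)\le u(0)\quad\text{for every }h,
  \qquad\text{and}\qquad
  0\le u(0).
\]
Thus $u''(0)\le0$, and Lemma~\ref{lem:deconvolution} gives
\[
  I_K(X;Y)=G(0)=u(0)-u''(0)\ \ge\ u(0)\ \ge\ 0,
\]
which is \eqref{eq:main}.

For concavity, take laws $\mu_0,\mu_1$ of finite entropy and positive weights with $w_0+w_1=1$. Let $Y=i$ with probability $w_i$, and draw $X$ from $\mu_i$ when $Y=i$. The mixture has finite entropy because $\tau\ge w_i\tau_{\mu_i}$ for each $i$. Then \eqref{eq:main} gives $H_K(w_0\mu_0+w_1\mu_1)\ge w_0H_K(\mu_0)+w_1H_K(\mu_1)$.
\end{proof}

\subsection{Arbitrary laws, equality and pullbacks}

Miller's theorem is now proved. The next two corollaries go slightly beyond it, and the third transfers the result to his class of Laplace pullback kernels. Appendix~\ref{app:finite} shows that $H_K(X)<\infty$ already implies $H_K(X\mid Y)<\infty$.

\begin{corollary}[Arbitrary laws]
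\label{cor:all}
For every real $X$ and every observation $Y$, we have $H_K(X\mid Y)\le H_K(X)$ in $[0,\infty]$. Hence $H_K$ is concave as a $[0,\infty]$-valued functional on all probability laws on $\R$.
\end{corollary}

\begin{proof}
The inequality is trivial if $H_K(X)=\infty$. Otherwise, combine Lemma~\ref{lem:finite} with Theorem~\ref{thm:main}. Concavity is the case of binary $Y$.
\end{proof}

\begin{corollary}[Equality and strict concavity]
\label{cor:strict}
Let $X$ be real with $H_K(X)<\infty$. Then $I_K(X;Y)=0$ if and only if $X$ and $Y$ are independent. Hence $H_K$ is strictly concave on laws of finite $K$-entropy.
\end{corollary}

\begin{proof}
Under independence, $\mu_y=\mu$ for almost every $y$, so the gain is zero. Conversely, if the gain is zero, then $I(X+Z;Y)=0$ by \eqref{eq:main}, so $X+Z$ is independent of $Y$. For every measurable set $C$ and every $\xi\in\R$,
\[
  \E\bigl[e^{i\xi(X+Z)}\mathbf 1\{Y\in C\}\bigr]
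  =\E\bigl[e^{i\xi(X+Z)}\bigr]\,\nu(C).
\]
Cancel the nonzero factor $\E e^{i\xi Z}=1/(1+\xi^2)$ from both sides. Uniqueness of Fourier transforms then shows that $X$ is independent of $Y$. In a binary mixture with positive weights, independence means $\mu_0=\mu_1$.
\end{proof}

\begin{corollary}[Laplace pullback kernels]
Let $g:\Omega\to\R$ be measurable, and define $H_{K^g}$ as above using the kernel $K^g(\omega,\omega')=e^{-|g(\omega)-g(\omega')|}$. Then $H_{K^g}$ is concave on probability laws on $\Omega$. If $X$ takes values in $\Omega$ and $H_{K^g}(X)<\infty$, then for every observation $Y$,
\[
  I_{K^g}(X;Y)\ge I(g(X)+Z;Y)\ge0 .
\]
\end{corollary}

\begin{proof}
Under a law $\mu$ on $\Omega$, the $K^g$-typicality of $\omega$ is $\tau_{g_\#\mu}(g(\omega))$. Hence $H_{K^g}(\mu)=H_K(g_\#\mu)$, as in \cite[Lem.~2.8]{miller}. The map $g_\#$ sends mixtures to mixtures and conditional laws of $X$ to conditional laws of $g(X)$. Apply Corollary~\ref{cor:all} and Theorem~\ref{thm:main} to $g(X)$.
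\end{proof}

\section{Discussion and Future Directions}

\subsection{Interpretation and Related Work}

\paragraph*{Comparison with the grid proof.}
The concavity theorem, its pullback form, and the observation that finite mixtures preserve finite entropy are due to Miller~\cite{miller}. His proof and ours both depend on the inverse of the kernel: the signs he finds on a grid are the discrete counterpart of the operator $u\mapsto u-u''$. He applies the inverse to the typicality vector and obtains a formula for $-H_K$ whose terms are convex. We apply it to a single twice differentiable function of the shift $h$, and need only the sign of $u''$ at one point. This is why irregular laws need no approximation. Miller also proves strict concavity on each grid, but his passage to the limit retains only the weak inequality.

\paragraph*{Concavity and general observations.}
On a finite state space, a concave functional decreases on average under every observation~\cite{degroot}. Bect and Zhu~\cite[Thm.~5]{bect_zhu} show that this implication can fail on $\R$. For $H_K$, Miller establishes it by sampling posteriors and using the law of large numbers~\cite[Lem.~A.1]{miller}. His lemma covers every kernel with concave entropy. For the Laplace kernel it can be omitted, since \eqref{eq:ratio} holds for every law of $Y$.

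\paragraph*{Classical ingredients.}
Neither of our two tools is new. Gibbs' inequality is the nonnegativity of relative entropy~\cite{cover_thomas}, or equivalently the propriety of the logarithmic score. Lemma~\ref{lem:deconvolution} says that $\frac12e^{-|z|}$ is the Green's function of $1-d^2/dz^2$. It is familiar from deconvolution with Laplace errors~\cite{stefanski_carroll} and from Stein's method for the Laplace law~\cite{pike_ren}. Expanding Gibbs' inequality to second order in a shift is also the usual route from relative entropy to Fisher information. Our contribution is to recognize $I_K(X;Y)$ as $u(0)-u''(0)$ for a score $u$ that is maximal at zero.

\subsection{Further Directions}

\paragraph*{Other kernels.}
Strict concavity is what allows a similarity-sensitive entropy to generate a Bregman divergence~\cite{gait,sahasrabuddhe}, so further examples would be useful. Our argument rests on a maximum principle: $G\ge u$ at a maximum of the noisy average $u$. Resolvents of Markov processes obey principles of this kind, which makes bounded symmetric resolvent densities natural candidates. We prove nothing about them here. Nor does the argument address $e^{-\|x-x'\|}$ on $\R^d$ for $d\ge2$, where that kernel is no longer a multiple of the Green's function of $1-\Delta$.

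\appendix

\section*{Proofs and Technical Lemmas}

\section{Finiteness of conditional entropy}
\label{app:finite}

The following lemma is used only in the corollaries.

\begin{lemma}[Finite prior entropy suffices]
\label{lem:finite}
If $X$ is real and $H_K(X)<\infty$, then $H_K(X\mid Y)<\infty$ for every observation $Y$.
\end{lemma}

\begin{proof}
Keep the notation $W$, $\tau$ and $r_y$ from the proof of Theorem~\ref{thm:main}. Since $\log r_y$ is $2$-Lipschitz and $-\log s\le1/s$,
\[
  -\log\tau_{\mu_Y}(X)
  =-\log\tau(X)-\log r_Y(X)
  \le-\log\tau(X)+2|Z|+\frac1{r_Y(W)},
\]
where $\mu_Y$ is the posterior $\mu_y$ evaluated at $y=Y$. Identity \eqref{eq:ratio} uses no finiteness assumption, and with $q=1$ it gives $\E[1/r_Y(W)]=1$. Also $\E|Z|=1$. Taking expectations gives $H_K(X\mid Y)\le H_K(X)+3$.
\end{proof}

\end{document}
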